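# Learning Mixtures of Non-linear Experts under an Unknown Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makkuva, Oh, Kannan and Viswanath (2019) gave the first globally consistent algorithm for the Mixture-of-Experts (MoE) model. Their analysis needs standard Gaussian inputs, linearly independent regressors, gating vectors orthogonal to the regressors, and small noise. We recover all the parameters when the input distribution is unknown. It may be any sub-Gaussian distribution smoothed by a constant amount of Gaussian noise. We need neither orthogonality nor linear independence, the label noise may have any constant variance, and the experts may be linear, sigmoid or ReLU. For $k$ separated experts in dimension $d$, we reach error $\varepsilon$ with $d^{O(\log^6k)}+k^{O(\log k)}d/\varepsilon^2$ samples. The running time is polynomial for fixed $k$ and quasi-polynomial in general. The method transforms the label so that each expert oscillates at its own frequency, and then clears the softmax denominator with a convex program. It uses no score function.

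## 1 Introduction

A Mixture-of-Experts (Jacobs et al., 1991) sends an input $x\in\mathbb R^d$ to one of $k\ge2$ simple models, chosen at random by a gate that also sees $x$. For regression, the label has the law

$$
P_{y|x}=\sum_{j=1}^k p_j(x)\,\mathcal N\big(y\mid g(\langle a_j,x\rangle),\sigma^2\big),\qquad p_j(x)=\frac{e^{\langle w_j,x\rangle}}{\sum_l e^{\langle w_l,x\rangle}}. \tag{1}
$$

The activation $g$ and the noise level $\sigma$ are known. The task is to recover the regressors $a_j$ and the gating parameters $w_j$ from independent samples.

Makkuva et al. (2019) showed that the regressors can be found before the gate. They correlate polynomials of $y$ with the Gaussian score functions of $x$ and decompose the resulting tensors. They then run EM on the gate alone, which converges if $\sigma$ is small enough. Their tensor identity uses both $x\sim\mathcal N(0,I_d)$ and $w_i\perp a_j$. Their experiments with other inputs still supply the algorithm with the true score functions. This leaves a basic question:

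*Can a mixture of non-linear experts be learned efficiently without knowing the input distribution?*

We answer it for smoothed sub-Gaussian inputs, with three contributions.

**1) Regressors under an unknown input law.** We recover the regressors in time $d^{O(\log^6k)}$ (Theorem 1). The gating vectors may point in any direction, and $k$ may exceed $d$.

**2) Gating parameters at every noise level.** We replace EM by $k-1$ strongly convex problems (Theorem 2). A final refinement gives error of order $\sqrt{d/n}$ for fixed $k$ and large sample size $n$, which is optimal (Theorem 3).

**3) Clearing the denominator.** A convex program finds a low-degree polynomial that can stand in for the unknown softmax denominator (Lemma 7). This step replaces the score functions.

**Related work.** Makkuva et al. (2020) prove finite-sample guarantees under the assumptions of the 2019 paper. Ho et al. (2022) and Nguyen et al. (2023) give rates for the maximum likelihood estimator, but no efficient way to compute it. Kawata et al. (2025) and Candocia et al. (2026) analyze gradient methods on Gaussian input clusters. The latter treat linear experts whose gate is the posterior of well-separated clusters.

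Without a gate, Sedghi et al. (2016) learn mixtures of generalized linear models from known score functions. For mixtures of linear regressions, a line of work (Chen et al., 2020; Diakonikolas and Kane, 2020; Cao et al., 2026) has reached polynomial-time density estimation. It uses standard Gaussian inputs and constant mixing weights. We know of no earlier efficient recovery guarantee for (1) with non-linear experts and an unknown input law.

Several of our ingredients are borrowed. Transforming the label in order to find the regressors first is the idea of Makkuva et al. (2019). Our transforms are deconvolution kernels (Stefanski and Carroll, 1990). Qiao et al. (2022) test candidate mixture components in the Fourier domain. Multiplying out a denominator to linearize a rational fit goes back to Levy (1959), and Barak et al. (2015) isolate a tensor component with random linear forms. Chandrasekaran et al. (2024) use Gaussian smoothing to learn under sub-Gaussian inputs. Our gating loss is a density-ratio objective (Nguyen et al., 2010), and the last step follows Nemirovski et al. (2009).

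**Notation.** We write $t_j=\langle a_j,x\rangle$ and $\mathrm i=\sqrt{-1}$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also for complex vectors. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $L^q$ norms refer to the data distribution. $\hat{\mathbb E}$ is a sample mean, and $\partial_z=\langle z,\nabla\rangle$. The $w_j$ are defined only up to a common shift, and we take $w_k=0$ unless stated otherwise. Running times count real arithmetic operations and evaluations of elementary functions, of $g$ and $g'$, and of the explicit univariate functions in Lemma 6.

## 2 Algorithms

**Issues with score functions.** Stein's identity turns cross-moments into derivatives, but only if the density of $x$ is known. Even then, derivatives of the gate enter the tensor, and orthogonality is what removes them.

**Issues with polynomial regression.** One could instead fit a polynomial to $\mathbb E[h(y)\mid x]$ and differentiate the fit. This would require approximating a softmax of $k$ logits in degree $\operatorname{polylog}k$ under a general input law, which we do not know how to do. Its numerator and denominator, however, are sums of exponentials, and each is easy to approximate.

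### 2.1 The proposed algorithm

The constants $R,\Delta,\rho$ are introduced in Section 3. The constants $t_*,r$ depend on $g$ (Appendix B). For large constants $C_0,\dots,C_3$, let $L$ be the least even integer above $C_0\log k$, and put

$$
\eta=e^{-L/5},\quad s=\frac{4RL}{r\Delta},\quad \omega=L^3,\quad N=\lceil C_1\omega^2\rceil,\quad m=\lceil C_3\log(kL)\rceil .
$$

Define a window $\chi(t)=\exp(-L(t-t_*)^2/(2r^2))$, and write $\chi_j=\chi(t_j)$. Lemma 6 constructs label transforms $h,h_0,h_1$ such that, up to a uniform error $\eta$,

$$
\mathbb E[h(y)\mid x]\approx F(x):=\sum_jp_j\chi_je^{\mathrm i\omega t_j},\qquad
\mathbb E[h_b(y)\mid x]\approx\sum_jp_j\,t_j^{\,b}\chi_je^{\mathrm ist_j}\quad(b=0,1). \tag{2}
$$

Expert $j$ now oscillates at frequency $\omega a_j$ or $sa_j$. The gate affects only its slowly varying amplitude. Every stage below uses fresh samples.

#### Step 1: Estimation of regressors

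For a polynomial $Q$, let $|Q|_1$ and $|Q|_2$ be the norms of its vector of monomial coefficients. Put $\|Q\|_*^2=\hat{\mathbb E}|Q|^2+d^{-4N}|Q|_2^2$. We seek a real polynomial $D$ of degree at most $L$ and a complex polynomial $P$ of degree at most $N$ such that

$$
\begin{aligned}
&|D|_1,|P|_1\le d^N,\qquad D\ge1\text{ on the sample},\qquad \hat{\mathbb E}[D^4+|P|^4]\le C_2,\\
&\big|\hat{\mathbb E}[(D\,h(y)-P)\overline Q]\big|\le C_2\eta\|Q\|_*\quad\text{for all }Q\text{ of degree at most }2N .
\end{aligned} \tag{3}
$$

The second line is a single convex quadratic constraint on $(D,P)$. Every solution has $P\approx DF$, so random high-order derivatives of $P$ point along the regressors.

**Algorithm 1 (regressors).**

1. Solve (3) on $d^{O(N)}$ samples.
2. Repeat $(kL)^{O(1)}$ times. Draw a new input $x$ and a standard complex Gaussian $z\in\mathbb C^d$, and compute $\hat V=\nabla\partial_z^{m-1}P(x)$. Normalize its real and imaginary parts when they are non-zero. List their multiples by all numbers in $L^{-2}\mathbb Z\cap[-2R,2R]$.
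3. For each listed vector $u$, compute estimates $\hat M,\hat v$, with error at most $\eta$, of
$$M=\operatorname{Re}\mathbb E[h_0(y)e^{-\mathrm is\langle u,x\rangle}xx^\top],\qquad v=\operatorname{Re}\mathbb E[h_1(y)e^{-\mathrm is\langle u,x\rangle}x].$$
If $\hat M\succeq I/(kL^2)$, record $\hat M^{-1}\hat v$.
4. Return a maximal $\Delta/2$-separated subset $\{\hat a_j\}$ of the recorded vectors.

#### Step 2: Estimation of gating parameters

Multiplying $h_0(y)$ by $e^{-\mathrm ist_i}$ and averaging isolates expert $i$, even when no single label reveals its expert. Since $p_i=p_ke^{\langle w_i,x\rangle}$, comparing experts $i$ and $k$ determines $w_i$.

**Algorithm 2 (gate).** For each $i<k$, start anywhere in the ball $\|w\|\le R$. Run $O(kL^3)$ steps of projected gradient descent with a small constant step size. As the gradient, use an estimate within $\eta$ of

$$
\operatorname{Re}\mathbb E\Big[h_0(y)\Big(e^{-\mathrm is\langle\hat a_k,x\rangle}\chi(\langle\hat a_i,x\rangle)e^{\langle w,x\rangle}-e^{-\mathrm is\langle\hat a_i,x\rangle}\chi(\langle\hat a_k,x\rangle)\Big)x\Big]. \tag{4}
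$$

#### Step 3: Joint refinement

Steps 1 and 2 inherit the bias in (2), which we now remove. Let $\theta$ collect $a_1,\dots,a_k,w_1,\dots,w_{k-1}$. Let $f_{\theta,b}(x)$ be the exact value of $\mathbb E[h_b(y)\mid x]$ under the parameter $\theta$.

**Algorithm 3 (refinement).** Let $\mathcal B$ be the ball of radius $\sqrt{2k}\,e^{-L/8}$ around the output $\theta_1$ of Steps 1 and 2. Put $\mu=(kL)^{-12}/2$. With one new sample per step, iterate

$$
\theta_{n+1}=\Pi_{\mathcal B}\Big(\theta_n-\frac1{\mu n}\operatorname{Re}\sum_{b=0,1}\overline{(f_{\theta_n,b}(x)-h_b(y))}\;\nabla_\theta f_{\theta_n,b}(x)\Big).
$$

## 3 Theoretical analysis

Fix $R\ge1$, $\Delta,\rho\in(0,1]$ and $\sigma\ge0$, all known to the algorithm. Our assumptions are as follows.

1. $x=x^\circ+\rho\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $x^\circ$, and $\mathbb E\exp(\langle v,x\rangle^2/R^2)\le2$ for all unit $v$. The law of $x^\circ$ is unknown, and $x^\circ$ is not observed.
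2. $\|a_i\|\le R$ and $\|w_i-w_j\|\le R$ for all $i,j$.
3. For each $i$ there is a unit vector $u_i$ with $|\langle u_i,a_j\rangle|\le|\langle u_i,a_i\rangle|-\Delta$ for all $j\ne i$.
4. $g$ is admissible in the sense of Appendix B. Examples are the identity, sigmoid, tanh, ReLU, leaky ReLU, softplus and GELU.

**Remark.** Assumption 1 covers mixtures of any number of Gaussians with bounded means and with covariances bounded above and below. It also covers noisy discrete data, such as a perturbed uniform point of $\{\pm1\}^d$.

Assumption 3 holds with $u_i=a_i$ for unit regressors satisfying $|\langle a_i,a_j\rangle|\le1-\Delta$, of which there can be exponentially many in $d$. It also holds for linearly independent regressors with least singular value at least $\Delta$, by normalizing the dual basis. In particular, the setting of Makkuva et al. (2019) satisfies Assumptions 1–3.

Throughout, $C,c>0$ depend only on $(g,\sigma,R,\Delta,\rho)$, and not on $C_0$. We choose $C_0$ last. We may therefore assume, uniformly in $k\ge2$, that $L$ is large, that $m\le L$, and that each quantity $(kL)^Ce^{-cL}$ arising below is as small as required. The notation $O(\cdot)$ may also depend on $C_0$.

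**Theorem 1 (Recovery of regressors).** *Under Assumptions 1–4, Algorithm 1 uses $d^{O(\log^6k)}$ samples and time. With probability at least $0.95$ it returns $k$ vectors such that, after relabelling the experts, $\max_j\|\hat a_j-a_j\|\le e^{-L/6}$.*

*Proof (sketch; full proof in Appendix C.1).* Let $Z\ge1$ be the normalized softmax denominator. The function $Z(DF-P)$ is nearly a polynomial, so it can serve as the test $Q$ in (3). This bounds $\mathbb E[Z|DF-P|^2]$. Gaussian smoothing transfers the bound to derivatives. If $z$ is unusually well aligned with $u_i$, expert $i$ dominates $\hat V$. Line 3 then solves a weighted regression to which essentially only that expert contributes. ∎

**Theorem 2 (Recovery of gating parameters).** *Suppose also that $\max_j\|\hat a_j-a_j\|\le e^{-L/6}$. Algorithm 2 uses $k^{O(\log k)}d$ samples. For every initialization, with probability at least $0.99$, all its iterates satisfy*

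$$
\|w_i^{(n)}-w_i\|\le\Big(1-\frac c{kL^2}\Big)^n\|w_i^{(0)}-w_i\|+\tfrac12e^{-L/8}.
$$

*In particular, its final error is at most $e^{-L/8}$.*

*Proof (sketch; full proof in Appendix C.2).* Up to an exponentially small error, (4) is the gradient of a strongly convex function minimized at $w_i$. That function does not involve $\sigma$. ∎

Our main result combines the three steps.

**Theorem 3 (Recovery of all parameters).** *Under Assumptions 1–4, for every $\varepsilon\in(0,1)$, Algorithms 1–3 use*

$$
d^{O(\log^6k)}+k^{O(\log k)}\frac d{\varepsilon^2}\ \text{ samples}\qquad\text{and}\qquad d^{O(\log^6k)}+k^{O(\log k)}\frac{d^2}{\varepsilon^2}\ \text{ time}.
$$

*With probability at least $0.9$, after relabelling the experts and normalizing $w_k=0$, their output satisfies*

$$
\sum_{j\le k}\|\hat a_j-a_j\|^2+\sum_{j<k}\|\hat w_j-w_j\|^2\le\varepsilon^2 .
$$

*Proof (sketch; full proof in Appendix C.3).* The weights used in Steps 1 and 2 also show that the derivative of $\theta\mapsto f_\theta$ is well conditioned. Hence the expected update points toward the truth throughout $\mathcal B$. ∎

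**Remark.** For large $d$ and small $\varepsilon$, order $d/\varepsilon^2$ samples are necessary even if the chosen expert is revealed. Let $w_1$ range over $2^d$ points that are $3\varepsilon$-separated in a ball of radius $6\varepsilon$, with the other gating vectors zero. The Kullback–Leibler divergences are at most $C\varepsilon^2$ per sample, and Fano's inequality gives the claim.

## 4 Discussion

The regressors of a MoE can be found before its gate without knowing the input law, without orthogonality and without small noise. The result has three limitations.

- The cost is quasi-polynomial in $k$. When the assumptions of Makkuva et al. (2019) hold, their third-order tensor step is much cheaper. Our constants, including those in the exponents, are large and depend on $(g,\sigma,R,\Delta,\rho)$.
- The proof needs a Gaussian component in the input.
- Our class of activations contains their three examples, but we do not claim that it contains their whole $(\alpha,\beta,\gamma)$-valid class.

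Whether time $\operatorname{poly}(d,k,1/\varepsilon)$ is possible under Assumptions 1–4 remains open.

---

**Organization of the appendix.** Appendix A collects the analytic and statistical tools. Appendix B defines the admissible activations and constructs the label transforms. Appendix C proves the three theorems.

## A Toolbox for smoothed inputs

Assumption 1 gives $\|\langle v,x\rangle\|_{L^q}\le C\sqrt q\,\|v\|$. It also gives $\mathbb Ee^{\langle v,x\rangle}\le C$ when $\|v\|$ is bounded by a constant. By Jensen's inequality, both bounds hold for $x^\circ$ too. Pairing with $u_i$ or $u_j$ in Assumption 3 gives

$$
\|\alpha a_i+\beta a_j\|\ge\Delta\max(|\alpha|,|\beta|)\qquad(i\ne j). \tag{5}
$$

In particular $d\ge2$ and $k\le(1+2R/\Delta)^d$, so $L=O(d)$.

**Lemma 1 (The gate).** *Take any normalization with all $\|w_j\|\le R$, and let $\bar w=\frac1k\sum_jw_j$.*

*(a) $p_j\le e^{\langle w_j-\bar w,x\rangle}/k$ and $\mathbb E[1/p_j]\le Ck$.*

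*(b) $\nabla^lp_j(x)/p_j(x)$ is a linear combination of tensors $w_{j_1}\otimes\dots\otimes w_{j_l}$, with coefficients of total absolute value at most $2^ll!$.*

*(c) For real $x,v$ with $\|v\|\le1/R$, the function $p_j$ is analytic at $x+\mathrm iv$, and $|p_j(x+\mathrm iv)|\le2p_j(x)$.*

*Proof.* Part (a) follows from the AM–GM inequality and from $1/p_j=\sum_le^{\langle w_l-w_j,x\rangle}$.

For (b), use $\nabla p_j=p_j(w_j-\sum_np_nw_n)$. By induction, $\nabla^lp_j$ is a sum of at most $2^ll!$ terms of the form $\pm p_j\sum_{n_1,\dots,n_q}p_{n_1}\cdots p_{n_q}T_{n_1\dots n_q}$. Here $q\le l$, and each $T$ is a product of $l$ gating vectors. Indeed, differentiating one such term produces $2(q+1)\le2(l+1)$ terms of the next order.

For (c), each term of the denominator has argument in $[-1,1]$, and $\cos1>1/2$. ∎

**Lemma 2 (Distinct frequencies do not interact).** *Let $f$ be a product of at most two gate probabilities, at most two factors $\chi(t_j)$ or $\chi'(t_j)$, at most one factor $e^{\langle w,x\rangle}$ with $\|w\|\le R$, and at most three linear forms of norm at most $R$. If $\gamma\in\mathbb R^d$ and $\|\gamma\|\ge s\Delta/2$, then*

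$$|\mathbb E[f(x)e^{\mathrm i\langle\gamma,x\rangle}]|\le CL^2e^{-L}.$$

*Proof.* Condition on $x^\circ$, and shift the Gaussian integral from $x$ to $x+\mathrm iv$, where $v=(r/R)\gamma/\|\gamma\|$. The shift is valid because $f$ is analytic in the strip, by Lemma 1(c) and $r\le1$, and grows at most exponentially there.

The modulus of the Gaussian density is multiplied by $e^{\|v\|^2/(2\rho^2)}\le C$. The oscillating factor gets modulus $e^{-r\|\gamma\|/R}\le e^{-2L}$. Each $t_j$ gets an imaginary part of size at most $r$, so each window factor is at most $CL(1+|t_j|)e^{L/2}$. The other factors have bounded moments. ∎

**Lemma 3 (Mass of the windows).** *For $i\ne j$, unit $v$ and $\|w\|\le R$,*

$$
\mathbb P\big(|t_j-t_*|\le L^{-1/2}\big)\ge\frac c{\sqrt L},\qquad
\mathbb E[p_j\chi_j\langle v,x\rangle^2]\ge\frac c{kL^{3/2}},\qquad
\mathbb E[p_j\chi_i\chi_je^{\langle w,x\rangle}\langle v,x\rangle^2]\ge\frac c{kL^2}.
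$$

*Proof.* We prove the last bound first. With probability at least $1/2$, the quantities $|\langle a_i,x^\circ\rangle|$, $|\langle a_j,x^\circ\rangle|$, $|\langle w,x^\circ\rangle|$ and $\frac1k\sum_le^{\langle w_l-w_j,x^\circ\rangle}$ are all at most $C$. Fix such an $x^\circ$.

By (5), the conditional density of $(t_i,t_j)$ is at least $c$ near $(t_*,t_*)$. Hence the measure $\chi_i\chi_j\,\mathcal N(x^\circ,\rho^2I)$ has mass at least $c/L$. Its normalization $\pi$ is Gaussian, with covariance between $(c/L)I$ and $\rho^2I$.

The mean of $\pi$ minimizes $\|x-x^\circ\|^2/(2\rho^2)-\log(\chi_i\chi_j)$. By (5), some point within distance $C$ of $x^\circ$ has $t_i=t_j=t_*$. Comparing with that point shows that the mean is also within distance $C$ of $x^\circ$. Cauchy–Schwarz now gives

$$
\mathbb E_\pi[p_je^{\langle w,x\rangle}\langle v,x\rangle^2]\ge\frac{(\mathbb E_\pi|\langle v,x\rangle|)^2}{\sum_l\mathbb E_\pi e^{\langle w_l-w_j-w,x\rangle}}\ge\frac c{kL}.
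$$

The same argument with one window, whose mass is at least $c/\sqrt L$, proves the second bound. The first follows from the lower bound on the conditional density of $t_j$. ∎

**Lemma 4 (From values to derivatives).** *Let $P$ be a polynomial of degree at most $n$. Then $\|\nabla^lP\|_{L^2}\le(\sqrt n/\rho)^l\|P\|_{L^2}$. If $H$ is smooth with derivatives of polynomial growth, and $m\le L\le n/2$, then*

$$
\rho^{2m}\|\nabla^m(P-H)\|_{L^2}^2\le n^m\Big(\|P-H\|_{L^2}^2+(2\rho^2/n)^L\|\nabla^LH\|_{L^2}^2\Big).
$$

*Proof.* Condition on $x^\circ$, and let $f_q$ be the degree-$q$ Hermite component of a function $f$ under $\mathcal N(x^\circ,\rho^2I)$. Writing $(q)_l$ for the falling factorial, we have

$$\rho^{2l}\,\mathbb E\|\nabla^lf\|^2=\sum_q(q)_l\,\mathbb E|f_q|^2 .$$

For $q\le n$ use $(q)_l\le n^l$. For $q>n$ use $(P-H)_q=-H_q$ and $(q)_m\le(n/2)^{m-L}(q)_L$. Then average over $x^\circ$. ∎

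**Lemma 5 (Weighted moments).** *Let $W(x,y)$ be real with $\|W\|_{L^4}\le H$, and let $0<\tau\le1\le H$. Then $C(H/\tau)^4(d+\log(1/\delta))$ samples suffice to estimate $\mathbb E[Wx]$ and $\mathbb E[Wxx^\top]$ within $\tau$, in Euclidean and operator norm respectively, with probability $1-\delta$.*

*Proof.* Replace $W$ by zero when $|W|>T=CH^2/\tau$, and take sample means. For unit $v$ and $l=1,2$, the bias in direction $v$ is at most $\mathbb E[W^2|\langle v,x\rangle|^l]/T\le\tau/2$. The truncated variables $W\langle v,x\rangle^l$ have sub-exponential norm at most $CT$.

By Bernstein's inequality, a mean of $n$ of them deviates by $\tau/4$ with probability at most $2e^{-cn\tau^2/T^2}$. A union bound over a $1/4$-net of the sphere of size $9^d$ completes the proof (Vershynin, 2018, Sections 2.8 and 4.4). ∎

## B Class of non-linearities

**Definition.** The activation $g$ is *admissible* if both of the following hold.

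- $g$ is Lipschitz, and $g'$ has a version of bounded variation on $\mathbb R$.
- On some open interval $I$, $g$ is real-analytic with nowhere vanishing derivative, and $g(t)\notin g(I)$ for all $t\notin I$.

All the examples in Assumption 4 satisfy this with $I=(1,2)$. Fix $t_*$ and $r\in(0,1]$ with $[t_*-2r,t_*+2r]\subset I$.

**Lemma 6 (Label transforms).** *Let $\psi(t)=t^b\chi(t)e^{\mathrm i\nu t}$, where $b\in\{0,1\}$ and $L\le\nu\le L^3$. There is a function $h_\psi$ with $|h_\psi|\le e^{C\nu^2}$ such that $\Theta(u)=\mathbb E_{Y\sim\mathcal N(u,\sigma^2)}h_\psi(Y)$ satisfies*

$$
|\Theta|,|\Theta'|,|\Theta''|\le L^C,\qquad|\Theta\circ g-\psi|\le\eta,\qquad|(\Theta\circ g)'-\psi'|\le\eta\ \text{ a.e.}
$$

We obtain $h$ from $(\nu,b)=(\omega,0)$ and $h_b$ from $(s,b)$. This proves (2), and shows that $|h_b|\le e^{CL^2}$.

*Proof.* Fix a smooth cutoff $\phi$ with values in $[0,1]$, equal to $1$ on $[t_*-r,t_*+r]$ and supported in $[t_*-2r,t_*+2r]$. Let $\Psi=(\phi\psi)\circ g^{-1}$ on $g(I)$, and $\Psi=0$ elsewhere. Then $\Psi$ is smooth and compactly supported. Admissibility gives $\Psi\circ g=\phi\psi$ on all of $\mathbb R$. The functions $\phi\psi$ and $\psi$, and their first derivatives, differ by at most $C\nu e^{-L/2}$.

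Consider the Fourier transform

$$
\hat\Psi(\lambda)=\int_I\phi(t)\psi(t)e^{-\mathrm i\lambda g(t)}|g'(t)|\,dt .
$$

It is bounded by $C$, and the region $|t-t_*|\ge r$ contributes at most $Ce^{-L/2}$. On the remaining segment $\phi=1$, and $|g'|=\pm g'$ is analytic.

Choose a small constant $v_0$ such that $g$ is analytic on the rectangle $|t-t_*|\le r$, $|v|\le v_0$, with $|\operatorname{Im}g(t+\mathrm iv)|\ge c|v|$ there. Replace the segment by the other three sides of the half of this rectangle on which $\lambda\operatorname{Im}g\le0$. On that half the integrand is at most

$$
C\exp\Big(-\frac{L(t-t_*)^2}{2r^2}+\frac{Lv^2}{2r^2}+\nu|v|-c|\lambda||v|\Big).
$$

Let $\Omega$ be a large constant multiple of $\nu$. For $|\lambda|\ge\Omega$, the last three terms in the exponent sum to at most $-L|v|/v_0$. The integrand is then at most $Ce^{-L/2}$ on all three sides, so $|\hat\Psi(\lambda)|\le Ce^{-L/2}$.

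Six integrations by parts also give $|\hat\Psi(\lambda)|\le C\nu^6/\lambda^6$. The geometric mean of these two bounds yields

$$
\int_{|\lambda|>\Omega}(1+|\lambda|)|\hat\Psi(\lambda)|\,d\lambda\le C\nu^2e^{-L/4}. \tag{6}
$$

Define

$$
h_\psi(y)=\frac1{2\pi}\int_{-\Omega}^\Omega\hat\Psi(\lambda)e^{\sigma^2\lambda^2/2+\mathrm i\lambda y}\,d\lambda,
\quad\text{so that}\quad
\Theta(u)=\frac1{2\pi}\int_{-\Omega}^\Omega\hat\Psi(\lambda)e^{\mathrm i\lambda u}\,d\lambda .
$$

The bounds on $h_\psi,\Theta,\Theta',\Theta''$ are immediate. By (6), $|\Theta-\Psi|+|\Theta'-\Psi'|\le C\nu^2e^{-L/4}$. The two approximation bounds follow because $g$ is Lipschitz. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 1

In this subsection we normalize $\sum_jw_j=0$, so that still $\|w_j\|\le R$. Three lemmas analyze the first three lines of Algorithm 1.

**Lemma 7 (Clearing the denominator).** *With probability at least $0.99$, program (3) is feasible and can be solved in time $d^{O(N)}$, and every solution satisfies*

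$$
\|D\|_{L^4}\le C,\qquad\mathbb P(D(x)<1)\le1/L,\qquad\|\nabla^m(P-DF)\|_{L^2}^2\le(C\omega)^{2m}\eta .
$$

*Proof.* **Approximating the denominator and numerator.** Put

$$
Z=\frac1k\sum_je^{\langle w_j,x\rangle}\ge1,\qquad G=ZF=\frac1k\sum_je^{\langle w_j,x\rangle}\chi_je^{\mathrm i\omega t_j}.
$$

Both have $L^4$ norm at most $C$. Let $D_0$ be the Taylor polynomial of $Z$ of degree $L$. Since $L$ is even, $\sum_{l\le L}t^l/l!\ge1+t$ for all real $t$. Hence $D_0\ge1$ everywhere.

For a complex vector $\gamma$ with $\|\operatorname{Re}\gamma\|\le R$, the degree-$n$ Taylor remainder of $e^{\langle\gamma,x\rangle}$ is at most $|\langle\gamma,x\rangle|^{n+1}e^{|\langle\operatorname{Re}\gamma,x\rangle|}/(n+1)!$. Its $L^4$ norm is therefore at most

$$
(C\|\gamma\|/\sqrt n)^{n+1}. \tag{7}
$$

In particular $\|D_0-Z\|_{L^4}\le e^{-L}$.

Next, $\chi(t)e^{\mathrm i\omega t}=e^{\mathrm i\omega t_*}\mathbb E\,e^{\mathrm iY(t-t_*)}$ for $Y\sim\mathcal N(\omega,L/r^2)$. Thus $G$ is an average of unimodular multiples of the exponentials $e^{\langle w_j+\mathrm iYa_j,x\rangle}$. Discard the event $|Y|>2\omega$, whose probability is at most $e^{-L}$. Replace each remaining exponential by its Taylor polynomial of degree $N$. For $C_1$ large, (7) shows that the resulting polynomial $P_0$ satisfies $\|P_0-G\|_{L^4}\le Ce^{-L}$. Moreover, $|D_0|_1,|P_0|_1\le d^{N/2}e^{C\omega}\le d^N/4$.

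**Sampling.** For $|\alpha|\le4N$, the variables $x^\alpha$ and $h(y)x^\alpha$ have second moments at most $(CN)^{4N}e^{C\omega^2}$. This is $d^{O(N)}$, since $L=O(d)$. By Chebyshev's inequality, $d^{O(N)}$ samples estimate all their means within $d^{-20N}$, with probability $0.995$.

There are at most $d^{4N}$ monomials of degree at most $2N$. Hence, for all $D,P,Q$ obeying the degree and coefficient bounds in (3),

$$
\begin{gathered}
\|Q\|_{L^2}^2\le\|Q\|_*^2\le\|Q\|_{L^2}^2+2d^{-4N}|Q|_2^2,\\
\big|(\hat{\mathbb E}-\mathbb E)[(Dh-P)\overline Q]\big|\le\eta\|Q\|_*,\qquad
\big|(\hat{\mathbb E}-\mathbb E)[D^4+|P|^4]\big|\le1 .
\end{gathered} \tag{8}
$$

The sets $\{D<1\}$ have VC dimension $V\le d^{2L}$. With probability $0.995$, a sample of size $CVL\log L$ meets every such set of probability above $1/L$ (Blumer et al., 1989). This gives $\mathbb P(D<1)\le1/L$ for every solution.

**Feasibility.** By (2) and $|F|\le1$, we have $\|D_0\,\mathbb E[h\mid x]-P_0\|_{L^2}\le C\eta$. For $C_2$ large, (8) shows that $(2D_0,2P_0)$ satisfies every constraint with a factor of two to spare. The feasible set is thus convex, lies in a ball of radius $2d^N$, and contains a ball of radius $d^{-O(N)}$. The ellipsoid method finds a solution in time $d^{O(N)}$.

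**Every solution is accurate.** Let $(D,P)$ be a solution, and put $E=DF-P$. By (8), $\|D\|_{L^4},\|P\|_{L^4}\le C$. Take the test polynomial

$$Q=DP_0-PD_0 .$$

It has degree at most $2N$, $|Q|_2\le2d^{2N}$ and $\|Q\|_{L^2}\le C$. Hence $\|Q\|_*\le C$, and (2), (3) and (8) give $|\mathbb E[E\overline Q]|\le C\eta$.

On the other hand $ZE=DG-PZ$, so Hölder's inequality gives $\|Q-ZE\|_{L^2}\le Ce^{-L}$. Therefore

$$
\|E\|_{L^2}^2\le\mathbb E[Z|E|^2]\le|\mathbb E[E\overline Q]|+Ce^{-L}\le C\eta .
$$

**Derivatives.** The Gaussian representation of $\chi$ gives

$$|\chi^{(l)}|\le(\sqrt{Ll}/r)^l\le(CL)^l\qquad(l\le L). \tag{9}$$

With Lemma 1(b) and the Leibniz rule, this gives $\sup_x\|\nabla^lF\|\le(C\omega)^l$ for $l\le L$. Lemma 4 gives $\|\nabla^lD\|_{L^2}\le C(\sqrt L/\rho)^l$. Hence $\|\nabla^L(DF)\|_{L^2}\le(C\omega)^L$, with $C$ independent of $C_1$.

Apply the second part of Lemma 4 with $H=DF$ and $n=N$. For $C_1$ large, the last term in the parentheses is at most $e^{-L}$. This proves the bound on $\nabla^m(P-DF)$. ∎

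**Lemma 8 (Candidates).** *Suppose that $(D,P)$ satisfies the conclusions of Lemma 7, and fix $i$. One trial in line 2 lists a vector within $C/L^2$ of $a_i$ with probability at least $(kL)^{-C}$.*

*Proof.* We normalize the coordinates of $z$ by $\mathbb E|z_l|^2=1$. Monomials in $z$ are orthogonal, and a symmetric tensor $T$ of order $l$ satisfies

$$\mathbb E|T[z^{\otimes l}]|^2=l!\,\|T\|^2. \tag{10}$$

**A favourable event.** Write $z=\zeta u_i+z_\perp$, with $z_\perp$ orthogonal to $u_i$. The event $|\zeta|^2\ge m$ has probability $e^{-m}$. Condition on such a value of $\zeta$, and consider four further events:

- (E1) $|t_i-t_*|\le L^{-1/2}$.
- (E2) $|\langle z_\perp,a_j\rangle|$ and $|\langle z_\perp,w_j\rangle|$ are at most $R\sqrt{\log(8k)}$ for all $j$.
- (E3) $D(x)\ge1$ and $p_i(x)\ge1/(kL)$.
- (E4) $|\partial_z^lD(x)|\le(L|\zeta|)^l$ for $1\le l<m$, and $\|\nabla\partial_z^lD(x)\|\le L(L|\zeta|)^l$ for $0\le l<m$.

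Events (E1) and (E2) are independent. Their probabilities are at least $c/\sqrt L$, by Lemma 3, and $3/4$, by a union bound. Event (E3) fails with probability at most $C/L$, by Lemmas 7 and 1(a).

For (E4), expand in powers of $z_\perp$ and use (10). For $l\le m$ this gives

$$
\mathbb E_{z_\perp}|T[z^{\otimes l}]|^2\le\sum_q\binom lq^2q!\,|\zeta|^{2(l-q)}\|T\|^2\le(|\zeta|^2+l)^l\|T\|^2\le(2|\zeta|^2)^l\|T\|^2 .
$$

Also $\mathbb E\|\nabla^lD\|^2\le C(CL)^l$. By Markov's inequality, (E4) fails with probability at most $C\sum_{l\ge1}(C/L)^l\le C/L$. So $|\zeta|^2\ge m$ and (E1)–(E4) hold together with probability at least $ce^{-m}/\sqrt L$.

Let $V=\nabla\partial_z^{m-1}(DF)(x)$. By (10), Lemma 7 and Markov's inequality,

$$
\|\hat V-V\|\le m^{(m-1)/2}(C\omega)^m\eta^{1/4} \tag{11}
$$

outside an event of unconditional probability $\sqrt\eta$. Since $e^{m}\le(kL)^C$, all these events hold together with probability at least $(kL)^{-C}$. We assume from now on that they do.

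**Expert $i$ dominates.** For $C_3$ large, $R\sqrt{\log(8k)}\le\Delta|\zeta|/4$. Put $A=|\langle z,a_i\rangle|$. Assumption 3 and (E2) give

$$
A\ge\frac{\Delta|\zeta|}2,\qquad|\langle z,a_j\rangle|\le\Big(1-\frac\Delta{2R}\Big)A\quad(j\ne i),\qquad|\langle z,w_j\rangle|\le CA .
$$

Write $DF=\sum_jq_je^{\mathrm i\omega t_j}$, where $q_j=Dp_j\chi_j$. Apply the Leibniz rule, using (E3) and (E4) for $D$, Lemma 1(b) for $p_j$, and (9) for $\chi_j$. For $l<m$ we get

$$
|\partial_z^lq_j|\le Dp_j(CLA)^l,\qquad\|\nabla\partial_z^lq_j\|\le CL\,Dp_j(CLA)^l .
$$

By (E1), also $q_i\ge cDp_i$. Now expand

$$
V=\sum_je^{\mathrm i\omega t_j}\sum_{l<m}\binom{m-1}l\big(\mathrm i\omega\langle z,a_j\rangle\big)^{m-1-l}\Big(\mathrm i\omega\,(\partial_z^lq_j)\,a_j+\nabla\partial_z^lq_j\Big),
$$

and put $B=(\mathrm i\omega)^m\langle z,a_i\rangle^{m-1}e^{\mathrm i\omega t_i}q_i$. Recall that $L/\omega=L^{-2}$ and $m\le L$. The terms fall into three groups.

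- The terms with $j=i$ that contain the factor $a_i$ sum to $B(1+\epsilon)a_i$, where $|\epsilon|\le C((1+C/L^2)^m-1)\le1/2$.
- The other terms with $j=i$ have total norm at most $C|B|/L^2$.
- The terms with $j\ne i$ have total norm at most $C|B|\,p_i^{-1}(1-\Delta/(2R)+C/L^2)^{m-1}$. By (E3), this is at most $C|B|/L^2$ for $C_3$ large.

Finally, $|B|\ge c\,\omega^m(\Delta\sqrt m/2)^{m-1}/(kL)$. So (11) gives $\|\hat V-V\|\le C^mkL\,\eta^{1/4}|B|\le|B|/L^2$.

It follows that $\hat V=B'(a_i+v')$, with $B'\ne0$ complex and $\|v'\|\le C/L^2$. One of $\operatorname{Re}B'$ and $\operatorname{Im}B'$ has modulus at least $|B'|/\sqrt2$. The corresponding part of $\hat V$ is a non-zero real multiple of a vector within $C/L^2$ of $a_i$. One of its listed multiples is therefore within $C/L^2$ of $a_i$. ∎

**Lemma 9 (Testing a candidate).** *Suppose that the estimates in line 3 have error at most $\eta$. Then every recorded vector is within $e^{-L/6}$ of a regressor. Every $u$ within $C/L^2$ of $a_i$ produces a recorded vector within $e^{-L/6}$ of $a_i$.*

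*Proof.* Let $a_i$ be a regressor nearest to $u$. By (5), $\|a_j-u\|\ge\Delta/2$ for $j\ne i$. Insert (2) into the definitions of $M$ and $v$, and bound the terms with $j\ne i$ by Lemma 2. This gives

$$
\|\hat M-M_i\|_{\rm op}+\|\hat v-M_ia_i\|\le C\eta,\qquad M_i=\mathbb E\big[p_i\chi_i\cos(s\langle a_i-u,x\rangle)\,xx^\top\big].
$$

Thus $\|\hat v-\hat Ma_i\|\le C\eta$. If $u$ passes the test, then $\|\hat M^{-1}\hat v-a_i\|\le CkL^2\eta\le e^{-L/6}$.

Now suppose that $\|u-a_i\|\le C/L^2$, so that $s\|u-a_i\|\le C/L$. Use $1-\cos t\le t^2/2$, together with Lemmas 3 and 1(a). We obtain

$$
\hat M\succeq\Big(\frac c{kL^{3/2}}-\frac C{kL^2}-C\eta\Big)I\succeq\frac I{kL^2},
$$

so $u$ passes the test. ∎

*Proof of Theorem 1.* By Lemmas 7 and 8, with probability $0.98$ the list contains a vector within $C/L^2$ of each regressor. The list has $(kL)^C$ entries. By Lemma 5, $e^{CL^2}d$ further samples make all the estimates in line 3 accurate with probability $0.99$.

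By Lemma 9, the recorded vectors form $k$ non-empty clusters, each within $e^{-L/6}\le\Delta/8$ of one regressor. Line 4 keeps exactly one vector from each cluster. The total cost is $d^{O(N)}=d^{O(\log^6k)}$. ∎

### C.2 Proof of Theorem 2

Return to the normalization $w_k=0$. Fix $i<k$, and define

$$
\Gamma(w)=\mathbb E\big[\chi_i\chi_k\big(p_ke^{\langle w,x\rangle}-p_i\langle w,x\rangle\big)\big].
$$

Since $p_i=p_ke^{\langle w_i,x\rangle}$, we have $\nabla\Gamma(w_i)=0$. By Lemma 3 and the moment bounds, on the ball $\|w\|\le R$,

$$\frac c{kL^2}I\preceq\nabla^2\Gamma(w)\preceq CI. \tag{12}$$

We compare (4) with $\nabla\Gamma(w)$. First condition on $x$, and note that $|\mathbb E[h_0\mid x]|\le2$. The functions $\chi$ and $t\mapsto e^{-\mathrm ist}$ are $CL$-Lipschitz. So replacing $\hat a_i,\hat a_k$ by $a_i,a_k$ changes (4) by at most $CLe^{-L/6}$. Inserting (2) changes it by at most $C\eta$.

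By Lemma 2, up to a further error $CkL^2e^{-L}$, only expert $k$ contributes to the first term and only expert $i$ to the second. What remains is exactly $\nabla\Gamma(w)$. Hence the estimated gradients have error at most $e^{-L/7}$. By Lemma 5 and a union bound, $e^{CL^2}d$ samples give this accuracy at all steps with probability $0.99$.

Take the step size $1/C$ from (12). Projection onto the ball does not increase the distance to $w_i$, so

$$
\|w_i^{(n+1)}-w_i\|\le\Big(1-\frac c{kL^2}\Big)\|w_i^{(n)}-w_i\|+Ce^{-L/7}.
$$

Iterate this inequality, and use $CkL^2e^{-L/7}\le\frac12e^{-L/8}$. ∎

### C.3 Proof of Theorem 3

Let $\theta^*$ be the true parameter. By Theorems 1 and 2, $\theta^*\in\mathcal B$ with probability at least $0.94$. We condition on this event.

Put $\psi_b(t)=t^b\chi(t)e^{\mathrm ist}$, and let $\Theta_b$ be the corresponding function from Lemma 6. Then

$$f_{\theta,b}=\sum_jp_j\,\Theta_b(g(t_j)),$$

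with $p_j$ and $t_j$ evaluated at $\theta$. Let $J_\theta\delta$ be the derivative of $f_\theta=(f_{\theta,0},f_{\theta,1})$ in the direction $\delta=(\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_{k-1})$. Set $\beta_k=0$.

**The derivative is well conditioned.** We claim that

$$\|J_{\theta^*}\delta\|_{L^2}\ge(kL)^{-6}\|\delta\|. \tag{13}$$

Let $\|\delta\|=1$, and put $\bar\beta(x)=\sum_jp_j\beta_j$. By Lemma 6, the components of $J_{\theta^*}\delta$ are within $Ck\eta$ in $L^2$ of

$$
K_b=\sum_jp_j\Big(\psi_b'(t_j)\langle\alpha_j,x\rangle+\psi_b(t_j)\langle\beta_j-\bar\beta,x\rangle\Big).
$$

Put $\kappa=\|K_0\|_{L^2}+\|K_1\|_{L^2}+\eta$.

If $\alpha_i\ne0$, multiply $K_1-t_iK_0$ by $e^{-\mathrm ist_i}\langle\alpha_i,x\rangle/\|\alpha_i\|$ and take expectations. The result has modulus at most $C\kappa$. By Lemma 2, the terms with $j\ne i$ contribute at most $\eta$ in total. Since $\psi_1=t\psi_0$ and $\psi_1'-t\psi_0'=\psi_0$, the term $j=i$ equals $\mathbb E[p_i\chi_i\langle\alpha_i,x\rangle^2]/\|\alpha_i\|$. Lemma 3 now gives

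$$\|\alpha_i\|\le CkL^2\kappa .$$

Since $|\psi_0'|\le CL$, it follows that $K=\sum_jp_j\psi_0(t_j)\langle\beta_j-\bar\beta,x\rangle$ satisfies $\|K\|_{L^2}\le Ck^2L^3\kappa$. If $\beta_i\ne0$, multiply $K$ by

$$
\big(e^{-\mathrm ist_i}\chi_k-e^{-\mathrm ist_k}\chi_ie^{\langle w_i,x\rangle}\big)\langle\beta_i,x\rangle/\|\beta_i\|
$$

and take expectations. By Lemma 2, the oscillating terms contribute at most $\eta$. In the two other terms $\bar\beta$ cancels, leaving $\mathbb E[p_i\chi_i\chi_k\langle\beta_i,x\rangle^2]/\|\beta_i\|$. Lemma 3 gives

$$\|\beta_i\|\le Ck^3L^5\kappa .$$

Summing over $i$, we get $1\le Ck^4L^5\kappa$. Since $\kappa\le2\|J_{\theta^*}\delta\|_{L^2}+Ck\eta$, this proves (13).

**The derivative is continuous.** We next claim that, for $\theta\in\mathcal B$,

$$\|(J_\theta-J_{\theta^*})\delta\|_{L^2}\le(kL)^C\|\theta-\theta^*\|^{1/8}\|\delta\|. \tag{14}$$

Each term of $J_\theta\delta$ is a linear form $\langle\alpha_j,x\rangle$ or $\langle\beta_j,x\rangle$, multiplied by at most three factors bounded by $L^C$. Apart from $g'(t_j)$, these factors are $(kL)^C$-Lipschitz in the variables $\langle a_j,x\rangle$ and $\langle w_j,x\rangle$.

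To handle $g'$, let $\|a-a_j\|=\tau\le1$. The density of $t_j$ is at most $1/(\rho\Delta)$. So any fixed $u$ lies between $t_j$ and $\langle a,x\rangle$ with probability at most

$$
\mathbb P(|t_j-u|\le\sqrt\tau)+\mathbb P(|\langle a-a_j,x\rangle|>\sqrt\tau)\le C\sqrt\tau .
$$

Integrate this bound against the finite measure $|dg'|(u)$. Since $g'$ is bounded, we get $\|g'(\langle a,x\rangle)-g'(t_j)\|_{L^4}\le C\tau^{1/8}$. Hölder's inequality gives (14).

**Convergence.** Let $\theta\in\mathcal B$ and $\delta=\theta-\theta^*$, so that $\|\delta\|\le2\sqrt{2k}\,e^{-L/8}$. We have $f_\theta-f_{\theta^*}=\int_0^1J_{\theta^*+u\delta}\,\delta\,du$. By (13) and (14), both $f_\theta-f_{\theta^*}$ and $J_\theta\delta$ lie within $\frac1{10}\|J_{\theta^*}\delta\|_{L^2}$ of $J_{\theta^*}\delta$.

Let $S$ be the stochastic gradient of Algorithm 3 at $\theta$. Since $\mathbb E[h_b\mid x]=f_{\theta^*,b}$ holds exactly,

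$$
\langle\mathbb ES,\delta\rangle=\operatorname{Re}\sum_b\mathbb E\big[\overline{(f_{\theta,b}-f_{\theta^*,b})}\,(J_\theta\delta)_b\big]\ge\tfrac12\|J_{\theta^*}\delta\|_{L^2}^2\ge\mu\|\delta\|^2 .
$$

The bounds $|h_b|\le e^{CL^2}$ and $\mathbb E\|x\|^2\le Cd$ give $\mathbb E\|S\|^2\le U:=e^{CL^2}d$. Hence $\epsilon_n=\mathbb E\|\theta_n-\theta^*\|^2$ satisfies

$$
\epsilon_{n+1}\le\Big(1-\frac2n\Big)\epsilon_n+\frac U{\mu^2n^2}.
$$

By induction, $\epsilon_{n+1}\le U/(\mu^2n)$. Take

$$n=\big\lceil100\,U/(\mu\varepsilon)^2\big\rceil=k^{O(\log k)}d/\varepsilon^2 .$$

By Markov's inequality, $\|\theta_{n+1}-\theta^*\|\le\varepsilon$ with probability at least $0.99$. Each step takes $O(kd)$ operations. Adding the costs and failure probabilities of Theorems 1 and 2 completes the proof. ∎
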